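\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}

\title{Scale-Free Summaries: Evidence Bounds of Optimal Order\\ for Hypothesize-and-Bound Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hypothesize-and-bound algorithms of Rother, Sch\"utz and Vidal discard hypotheses by bounding their evidence from short summaries of an image and of a shape prior. With summaries of length $k$, their upper bound can exceed the best bound obtainable from the complete local distributions by order $\delta_{max}/k$ per unit area, where $\delta_{max}$ bounds the logits. This happens even in perfectly uniform regions. Their lower bound does not improve with $k$ at all.

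We construct a summary of length $k$, also computable with integral images, that reduces these losses to $O(\sigma k^{-3/2})$ for the upper bound and $O(\sigma k^{-1})$ for the lower bound. Here $\sigma$ is the \emph{local} standard deviation of the logits or, more generally, their local $L^p$ deviation for any fixed $p>1$. The summary is fixed in advance and no regularity is assumed. We also prove that both powers of $k$ are optimal, that the result fails for $p=1$, and that it fails for every summary whose features are twice differentiable at even one common point. The last statement covers histograms, moments, splines and Fourier coefficients.

\medskip\noindent
\textbf{Keywords} Hypothesize-and-bound $\cdot$ shape priors $\cdot$ integral images $\cdot$ linear sketches $\cdot$ widths
\end{abstract}

\section{Introduction}

A vision system that compares many hypotheses with a large image cannot afford to visit every pixel for every hypothesis. It must describe whole regions by a few numbers and decide from those numbers which hypotheses deserve more work. Regions differ greatly, however. Some contain strong edges, while in others all the values lie in a narrow range whose position is not known beforehand. A description that spreads its precision evenly over all possible values wastes nearly all of it on regions of the second kind. We show that one fixed description can be as precise, up to a constant, as one designed for the range of values in each region.

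\subsection{Hypothesize-and-bound algorithms}

In a \emph{hypothesize-and-bound} (H\&B) algorithm \cite{RSV,RMV}, each hypothesis $H$ has an \emph{evidence} $L(H)$. A \emph{bounding mechanism} (BM) encloses this evidence in an interval, and a focus of attention mechanism chooses which interval to refine next. For shape estimation, the evidence is determined by two logit functions with values in $[-\delta_{max},\delta_{max}]$, one from the image and one from the prior. The BM partitions the image and sees, in each element $\omega$, only a \emph{summary} of the distribution of each function.

The main theorems of \cite{RSV} give a lower bound from the means (Theorem~1 there) and an upper bound from $2m+1$ samples of the distribution functions (Theorem~2 there). Part of the gap between these bounds is unavoidable, because distributions do not record where their values occur. The rest, which we call the \emph{excess}, is the price of summarizing.

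Two examples show its size. If both logits vanish on $\omega$, then $\omega$ contributes $0$ to the evidence but $2\delta_{max}|\omega|/m$ to the upper bound, and subdividing $\omega$ does not help. If one logit vanishes and the other equals $a$ and $-a$ on two halves of $\omega$, then the distributions determine the contribution $a|\omega|/2$, but the lower bound is $0$.

\subsection{Paper contributions}

Our first contribution is a summary, and a BM based on it, with the guarantees in the last row of the following table (Theorems~\ref{th:lower} and~\ref{th:upper}). The entries are orders of the excess per unit measure, for summaries of length $k$ and arbitrary logit functions. The sum of the two local deviations is denoted by $\sigma$. It is at most $2\delta_{max}$ and can be arbitrarily smaller.

\begin{center}
\begin{tabular}{|l|c|c|}\hline
Summary & Lower bound & Upper bound\\\hline
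Mean- and $m$-summaries \cite{RSV} & $\sigma$ & $\delta_{max}\,k^{-1}$\\
Histograms or moments, via \cite{ACEL,KV} & $\delta_{max}\,k^{-1}$ & $\delta_{max}\,k^{-1}$\\
Subspaces from width theory, via \cite{Ho,Ka,Ma} & $\delta_{max}\,k^{-1}$ & $\delta_{max}\,k^{-3/2}$\\
This article & $\sigma\,k^{-1}$ & $\sigma\,k^{-3/2}$\\\hline
\end{tabular}
\end{center}

Storing a separate summary for every location and scale would require a length that grows with the resolution of the logits. Our summary serves all locations and scales at once, without even a logarithmic loss.

Our second contribution is to determine the limits of this result (Theorem~\ref{th:opt}). No additive summary has better exponents. The deviation can be measured in $L^p$ exactly when $p>1$. Finally, if the features are twice differentiable at some point, the worst-case excess is at least $\sigma/7$ however large $k$ is. Hence no finer analysis of histograms, moments, splines or trigonometric polynomials could give the last row of the table.

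\subsection{Paper organization}

Section~\ref{sec:prior} reviews related work and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:theory} constructs the summary, and Section~\ref{sec:bm} derives the bounds and states their optimality. Section~\ref{sec:concl} concludes. The two longer proofs are in the supplementary material at the end.

\section{Prior work}\label{sec:prior}

Earlier work bears on three parts of the problem: bounding the evidence from complete distributions, choosing the summaries, and compressing multiscale data.

\subsection{Bounds from marginal distributions}

The extreme values of $\E(X+X')_+$ for given laws of $X$ and $X'$ are classical \cite{MN,Tc}. We recall them in Proposition~\ref{pr:ideal} and use them as a benchmark. Sharp bounds are also known when only the mean and variance \cite{Sc}, finitely many moments \cite{BP}, or finitely many values of $\E(X-t)_+$ \cite{HLW} are given. In those works the available information is prescribed, whereas we choose it.

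\subsection{Moments and widths}

Two laws on $[-1,1]$ with the same first $k$ moments are at Wasserstein distance $O(1/k)$ \cite{KV}. Alfonsi et al.\ \cite{ACEL} approximate transport costs from $k$ test functions. They obtain error $O(1/k)$ with piecewise constant functions, and $O(1/k^2)$ with piecewise affine functions for sufficiently regular laws. The laws arising from images have atoms, so we cannot assume such regularity.

The exponent $3/2$ comes from approximation theory: the widths of the Sobolev class $W^2_1$ in $L_\infty$ have order $k^{-3/2}$ \cite{Ho,Ka,Ma}. We regard the third row of the table as a consequence of that theory and claim no novelty for it. Part~1 of Theorem~\ref{th:opt} likewise uses standard width arguments. These results concern one interval fixed in advance. Our new step is to keep the optimal exponents while replacing the length of that interval by the deviation of the unknown law.

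\subsection{Sketches and embeddings}

Quantizers adapt to the scale of a law and admit error certificates \cite{ALHK}, but they are not additive and cannot be read from integral images. Multiscale linear sketches are additive. They have been used for sparse recovery in the earth mover distance \cite{IP} and, together with nearly orthogonal vectors, to recover distribution functions \cite{MSV}. Their length grows with the size of the underlying grid.

Our construction borrows several tools. Superposing all scales in finitely many coordinates by means of a coloring is the idea behind Assouad's embedding \cite{As}. Colorings that are injective on subtrees appear in work on parallel memory access \cite{DP}. The incoherent vectors we use are those of Kautz and Singleton \cite{KS}, and applying such vectors to the residual of a first estimate is the method of Nelson, Nguyen and Woodruff \cite[Theorem~5]{NNW}. Matching measurements by a small correction of the mass, as in our impossibility proofs, is done for moments in \cite{MSV}.

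\section{Definition of the problem}\label{sec:problem}

Let $\Omega\subset\R^d$ be a box, and let $\delta_f$ and $\delta_H$ be the measurable logit functions of the image and of the prior. The evidence of \cite{RSV} is
\[
L(H)\triangleq Z_H+\sup_S\int_S(\delta_f+\delta_H),
\]
where $Z_H$ is a known constant and $S$ ranges over the open subsets of $\Omega$ with null boundary. Such sets approximate every measurable set in measure. Hence, for a finite partition $\Pi$ of $\Omega$ into sets of positive measure,
\begin{equation}\label{eq:evidence}
L(H)=Z_H+\sum_{\omega\in\Pi}\cL_\omega,\qquad
\cL_\omega\triangleq\int_\omega(\delta_f+\delta_H)_+ ,
\end{equation}
where $u_\pm\triangleq\max\{\pm u,0\}$. Since $\cL_\omega$ is homogeneous in the logits, we take $\delta_{max}=1$ from now on.

Fix $\omega$ and let $\mathbf x$ be uniform in it. For $B\in\{f,H\}$ and $1\le p\le2$, put
\[
X_B\triangleq\delta_B(\mathbf x),\qquad
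T_B(t)\triangleq\E(X_B-t)_+,\qquad
\sigma_{B,\omega}\triangleq\big(\E|X_B-\E X_B|^p\big)^{1/p},
\]
and let $\sigma_\omega\triangleq\sigma_{f,\omega}+\sigma_{H,\omega}$. The deviations increase with $p$ and are at most $1$ when $p=2$. In particular, guarantees for $p=2$ imply those for $p>2$. Knowing the law of $X_B$ is the same as knowing the \emph{logit cumulative distribution function} (LCDF) of \cite{RSV}.

\begin{proposition}[Ideal bounds \cite{MN,Tc}]\label{pr:ideal}
Among all pairs of logit functions with given LCDFs in $\omega$, the least and greatest values of $\cL_\omega$ are
\[
\underline I_\omega\triangleq|\omega|\int_\R\big(P(X_f>t)-P(-X_H>t)\big)_+dt,\qquad
\overline I_\omega\triangleq|\omega|\min_{|t|\le1}\big[T_f(t)+T_H(-t)\big].
\]
Moreover, $\overline I_\omega-\underline I_\omega\le|\omega|\min\{\sigma_{f,\omega},\sigma_{H,\omega}\}$.
\end{proposition}

\begin{proof}
Every joint law can be realized on $\omega$, because Lebesgue measure has no atoms. We have $\E(X_f+X_H)_+=\int P(X_f>t,\,-X_H\le t)\,dt$, so $\cL_\omega\ge\underline I_\omega$. Equality holds when $X_f$ and $-X_H$ are nondecreasing functions of one uniform variable, since the events $\{X_f>t\}$ and $\{-X_H>t\}$ are then nested.

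Next, $(x+x')_+\le(x-t)_++(x'+t)_+$, with equality if $t$ lies between $x$ and $-x'$. Thus $\cL_\omega\le\overline I_\omega$. If $X_f$ and $X_H$ are nondecreasing functions of one uniform variable, the closed intervals with endpoints $X_f$ and $-X_H$ intersect pairwise. They therefore share a point $t$, which gives equality.

Finally, let $c=\E X_f$. For every joint law, $\E(X_f+X_H)_+-\E(c+X_H)_+$ lies between $-\E(X_f-c)_-$ and $\E(X_f-c)_+$. This interval has length at most $\sigma_{f,\omega}$, and the roles of $f$ and $H$ can be exchanged.
\end{proof}

\begin{definition}[Additive summaries]
Let $\phi:[-1,1]\to\R^k$ be a bounded Borel map, whose coordinates we call \emph{features}. The \emph{additive summary of length $k$} defined by $\phi$ is
\[
Y_{B,\omega}\triangleq\int_\omega\phi(\delta_B(\mathbf x))\,d\mathbf x=|\omega|\,\E\phi(X_B).
\]
\end{definition}

Both summaries of \cite{RSV} are additive. On a box of whole pixels, an additive summary is read from $k$ integral images \cite{VJ}, at a cost independent of the size of the box.

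\begin{definition}[Rules and their excess]
Fix $\phi$ and $\omega$. A \emph{lower rule} $\underline\cL_\omega$ is a function of $Y_{f,\omega}$ and of the LCDF of $\delta_H$ such that $\underline\cL_\omega\le\cL_\omega$ for all logit functions. An \emph{upper rule} $\overline\cL_\omega$ satisfies the reverse inequality. Their \emph{excesses} are $\underline I_\omega-\underline\cL_\omega$ and $\overline\cL_\omega-\overline I_\omega$.
\end{definition}

Excesses are nonnegative by Proposition~\ref{pr:ideal}, and our goal is to make them small. The rules we construct use only $Y_{f,\omega}$ and $Y_{H,\omega}$. Allowing the whole LCDF of the prior makes the impossibility results stronger.

\section{A theory of scale-free summaries}\label{sec:theory}

Fix $1<p\le2$ and put $\eta\triangleq(p-1)/4$. The letter $C$ denotes constants that depend only on $p$ and may change between occurrences. We first expand functions of a logit over all scales, and then fold this infinite expansion into finitely many features.

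\subsection{Multiscale expansion}

Let $N$ be the centered cubic B-spline \cite{dB}. It is nonnegative, of class $C^2$, and zero outside $(-2,2)$. With sums over $i\in\mathbb Z$, it satisfies
\begin{gather}
\sum_iN(u-i)=1,\quad \sum_i iN(u-i)=u,\quad
\sum_i|N'(u-i)|\le2,\quad\sum_i|N''(u-i)|\le4,\label{eq:spline}\\
N(u)=\frac18\sum_{r=-2}^2\binom4{r+2}N(2u-r).\label{eq:refine}
\end{gather}

\begin{definition}[Nodes]
Let $N_{l,i}(u)\triangleq N(2^lu-i)$. A \emph{node} is a pair of integers $\lambda=(l,i)$ with \emph{level} $l\ge1$ and $|i|\le2^l+1$. For $g:\R\to\R$, write $\nabla_sg(u)\triangleq g(u-s)-2g(u)+g(u+s)$. With $s=2^{-l}$, define
\[
a_\lambda(g)\triangleq
\begin{cases}-\frac12\nabla_sg(is),&i\text{ odd},\\[2pt]
-\frac18\nabla_{2s}g(is),&i\text{ even}.\end{cases}
\]
\end{definition}

\begin{proposition}[Expansion of Lipschitz functions]\label{pr:exp}
If $g$ is $1$-Lipschitz, then $|a_{l,i}(g)|\le2^{-l}$ and, uniformly on $[-1,1]$,
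\[
g=\sum_{|i|\le2}g(i)N_{0,i}+\sum_\lambda a_\lambda(g)N_\lambda .
\]
For $g_t(u)\triangleq(u-t)_+$ we have the stronger estimate $\sum_i|a_{l,i}(g_t)|\le2^{-l}$.
\end{proposition}

\begin{proof}
The splines $Q_lg\triangleq\sum_ig(2^{-l}i)N_{l,i}$ satisfy $|Q_lg-g|\le2^{1-l}$, and \eqref{eq:refine} gives $Q_lg-Q_{l-1}g=\sum_ia_{l,i}(g)N_{l,i}$. Terms with $|i|>2^l+1$ vanish on $[-1,1]$, so summing over $l$ gives the expansion. The first estimate follows from $|\nabla_sg|\le2s$. For the second, $\nabla_sg_t(u)=(s-|u-t|)_+$. Hence at most one odd coefficient is nonzero, of size at most $s/2$, and at most two even ones are, each of size at most $s/4$.
\end{proof}

\subsection{Colors and codes}

Let $q\ge5$ be a prime, and put $n\triangleq q^2$ and $R_j\triangleq4+n2^{-\eta j}$ for $j\ge0$. Each node receives two labels.

\begin{definition}[Colors]\label{def:colors}
Two distinct nodes $(l,i)$ and $(l-r,i')$ \emph{conflict} if $0\le r<q$ and $|i'-2^{-r}i|\le2R_r$. List the nodes by increasing $l$, and by increasing $i$ within each level. The \emph{color} $\chi(\lambda)$ is the least positive integer not used by an earlier node that conflicts with $\lambda$.
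\end{definition}

Each node conflicts with fewer than $K\triangleq\big\lceil\sum_{r=0}^{q-1}(4R_r+1)\big\rceil\le Cn$ earlier nodes. Thus $K$ colors suffice for all of the infinitely many levels.

\begin{definition}[Codes]
Let $i_0,\dots,i_3$ be the base-$q$ digits of $i\bmod q^4$. The \emph{code} of $\lambda=(l,i)$ is the polynomial $P_\lambda(z)\triangleq i_0+i_1z+i_2z^2+i_3z^3+lz^4$ over the field $\mathbb F_q$.
\end{definition}

\subsection{Scale-free summaries}

To estimate the deviation we use a map $\Gamma:[-1,1]\to\R^D$, with $D$ depending only on $p$, such that
\begin{equation}\label{eq:assouad}
|u-u'|^p\le\|\Gamma(u)-\Gamma(u')\|_2^2\le C|u-u'|^p .
\end{equation}
For $p=2$ take $\Gamma(u)=u$. For $p<2$ apply, with $\theta=p/2$, Assouad's theorem \cite{As}: for $0<\theta<1$, an interval with the metric $|u-u'|^\theta$ has a bi-Lipschitz embedding in a Euclidean space of finite dimension.

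\begin{definition}[Scale-free summaries]\label{def:sf}
The \emph{scale-free summary} has the following features: the five splines $N_{0,i}$ with $|i|\le2$, the coordinates of $\Gamma$, the function $\|\Gamma\|_2^2$ and, for each $\alpha\in\{\frac12,1+\eta\}$,
\[
\varphi^\alpha_\gamma\triangleq\sum_{\lambda:\,\chi(\lambda)=\gamma}2^{-\alpha l}N_\lambda\quad(1\le\gamma\le K),
\qquad
\psi^\alpha_{z,w}\triangleq\sum_{\lambda:\,P_\lambda(z)=w}2^{-\alpha l}N_\lambda\quad(z,w\in\mathbb F_q).
\]
\end{definition}

The series converge uniformly, so all features are continuous. There are at most $C_0q^2$ of them, for some $C_0=C_0(p)$. Given $k\ge k_0\triangleq25C_0$, we take the largest prime $q$ with $C_0q^2\le k$ and pad the summary with zeros to length $k$. By Bertrand's postulate, $q^2\ge k/(4C_0)$.

The construction works as follows. The first features reveal the location and scale of the law, which single out at most $K$ important nodes. These nodes have distinct colors, so each can be read from one feature $\varphi^\alpha_\gamma$, with the other nodes acting as noise. The codes then reduce the bound on the noise at each single node by a further factor $q$. This gain carries over to the upper bound because $g_t$ involves only three nodes per level. The exponent $1+\eta$ serves the coarse levels and the exponent $\frac12$ the fine ones.

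\begin{lemma}[Properties of scale-free summaries]\label{lem:main}
There is a constant $C_1=C_1(p)$ with the following property. Let $\phi$ define the scale-free summary of length $k\ge k_0$. Let $X$ have any law $\mu$ on $[-1,1]$, and let $\sigma=(\E|X-\E X|^p)^{1/p}$. From $\E\phi(X)$ alone one can compute:
\begin{enumerate}
\item a number $\tau$ with $\sigma\le\tau\le C_1\sigma$;
\item a signed measure $\hat\mu$ of total mass one, with $O(k)$ atoms, such that
\[
\int_\R\big|\mu((t,\infty))-\hat\mu((t,\infty))\big|\,dt\le C_1\tau k^{-1};
\]
\item a continuous piecewise linear function $\tilde T$, with $O(k^{5/2})$ breakpoints, such that
\[
\sup_{t\in\R}\big|\E(X-t)_+-\tilde T(t)\big|\le C_1\tau k^{-3/2}.
\]
\end{enumerate}
The computation uses one evaluation of $\phi$, the colors of $O(k)$ nodes, and polynomially many (in $k$) elementary operations on real numbers.
\end{lemma}

\begin{proof}
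See the supplementary material.
\end{proof}

\section{Bounding mechanism}\label{sec:bm}

We now derive the bounds for a given partition, show that they are optimal, and describe their behavior under refinement.

\subsection{Derivation of the bounds}

Let $1<p\le2$ and $k\ge k_0$. For $\omega\in\Pi$ and $B\in\{f,H\}$, let $\tau_B$, $\hat\mu_B$ and $\tilde T_B$ be obtained from $Y_{B,\omega}/|\omega|$ by Lemma~\ref{lem:main}.

\begin{theorem}[Lower bound for $L(H)$]\label{th:lower}
Let $\underline L_\Pi(H)\triangleq Z_H+\sum_{\omega\in\Pi}\underline\cL_\omega$, where
\[
\underline\cL_\omega\triangleq|\omega|\left[\int_\R\Big(\hat\mu_f((t,\infty))-\hat\mu_H((-\infty,-t))\Big)_+dt-\frac{C_1(\tau_f+\tau_H)}{k}\right].
\]
Then, for all logit functions, $\underline L_\Pi(H)\le L(H)$ and
\[
0\le\underline I_\omega-\underline\cL_\omega\le C\,|\omega|\,\sigma_\omega\,k^{-1}\qquad(\omega\in\Pi).
\]
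\end{theorem}

\begin{proof}
The measure $\mu-\hat\mu$ has mass zero, so part~2 of Lemma~\ref{lem:main} also holds for the half-lines $(-\infty,-t)$. Since $u\mapsto u_+$ is $1$-Lipschitz, the integral above is within $C_1(\tau_f+\tau_H)/k$ of $\underline I_\omega/|\omega|$. The excess therefore lies between $0$ and $2C_1^2|\omega|\sigma_\omega/k$. Proposition~\ref{pr:ideal} and \eqref{eq:evidence} give the bound for $L(H)$.
\end{proof}

\begin{theorem}[Upper bound for $L(H)$]\label{th:upper}
Let $\overline L_\Pi(H)\triangleq Z_H+\sum_{\omega\in\Pi}\overline\cL_\omega$, where
\[
\overline\cL_\omega\triangleq|\omega|\left[\min_{|t|\le1}\Big(\tilde T_f(t)+\tilde T_H(-t)\Big)+\frac{C_1(\tau_f+\tau_H)}{k^{3/2}}\right].
\]
Then, for all logit functions, $L(H)\le\overline L_\Pi(H)$ and
\[
0\le\overline\cL_\omega-\overline I_\omega\le C\,|\omega|\,\sigma_\omega\,k^{-3/2}\qquad(\omega\in\Pi).
\]
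\end{theorem}

\begin{proof}
By part~3 of Lemma~\ref{lem:main}, the minimum above is within $C_1(\tau_f+\tau_H)k^{-3/2}$ of $\overline I_\omega/|\omega|$. The excess therefore lies between $0$ and $2C_1^2|\omega|\sigma_\omega k^{-3/2}$. Proposition~\ref{pr:ideal} and \eqref{eq:evidence} give the bound for $L(H)$.
\end{proof}

Both estimates are homogeneous, so their constants do not depend on $\delta_{max}$. The integral in Theorem~\ref{th:lower} is a finite sum, and the minimum in Theorem~\ref{th:upper} is attained at a breakpoint or at $\pm1$. The number of operations per element is thus independent of its number of pixels. One may also append an $m$-summary and keep the better bound in each element. The resulting bounds are never looser than those of \cite{RSV}.

\subsection{Optimality of the bounds}

\begin{theorem}[Limits of additive summaries]\label{th:opt}
Fix $\omega$, any additive summary $\phi$ of length $k\ge1$, and any lower and upper rules.
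\begin{enumerate}
\item For some logit functions the lower rule has excess at least $|\omega|/(4k)$. For some logit functions the upper rule has excess at least $|\omega|/(8k^{3/2})$.
\item Let $1\le p\le2$, and suppose that $\phi$ has a second-order Taylor expansion at some point of $(-1,1)$. Then each rule has excess greater than $|\omega|\sigma_\omega/7$ for some logit functions with $\sigma_\omega>0$.
\item If $p=1$, the conclusion of part~2 holds for every $\phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
See the supplementary material.
\end{proof}

Since $\sigma_\omega\le2$, the three theorems determine the order of the smallest achievable worst-case ratio of the excess to $|\omega|\sigma_\omega$. For $1<p\le2$ it is $k^{-1}$ for lower rules and $k^{-3/2}$ for upper rules. For $p=1$ the ratio does not tend to zero.

\subsection{Refinement of the bounds}

Our bounds are sums over the elements of $\Pi$, so they can be updated incrementally when an element is split, as in \cite{RSV}. Keeping the best bounds found so far makes the sequence monotone. The freedom to choose $p$ gives the following estimate of the margin.

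\begin{corollary}[Margin of a hypothesis]
Let $d\ge2$, $p=d/(d-1)$ and $k\ge k_0$, and let $\Pi$ consist of cubes with sides $h_\omega$. Let $V_{B,\omega}$ be the total variation of $\delta_B$ in the interior of $\omega$. Then
\[
\overline L_\Pi(H)-\underline L_\Pi(H)\le
C\sum_{\omega\in\Pi}h_\omega\left[\min\{V_{f,\omega},V_{H,\omega}\}+\frac{V_{f,\omega}+V_{H,\omega}}k\right].
\]
\end{corollary}

\begin{proof}
The Sobolev--Poincar\'e inequality on a cube \cite[Chapter~3]{AFP} states that $\|\delta_B-\E X_B\|_{L^p(\omega)}\le CV_{B,\omega}$ for this $p$, with $C$ independent of the cube. Hence $|\omega|\sigma_{B,\omega}\le Ch_\omega V_{B,\omega}$. Add the gap in Proposition~\ref{pr:ideal} to the two excesses.
\end{proof}

For logits of bounded variation and a fixed summary, the margin is therefore $O(\max_\omega h_\omega)$. Elements on which either logit is constant gain an additional factor $1/k$. With $m$-summaries, the margin can remain $2\delta_{max}|\Omega|/m$ for every partition.

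\section{Conclusions}\label{sec:concl}

We have determined, up to constants, how closely additive summaries of a given length can reproduce the ideal evidence bounds. The loss can be made proportional to the local deviation of the logits, with optimal rates $k^{-1}$ and $k^{-3/2}$. Doing so requires a feature map that is nowhere twice differentiable.

These results are theoretical, and we report no experiments. The constants have not been optimized. We count exact real entries, and decoding a region with a very small deviation requires correspondingly high precision. Also, our lower bound certifies a value without exhibiting a shape that attains it, although the discrete shape of \cite{RSV} can still be computed from the means. Smaller constants and an analysis of rounding are the next steps toward an implementation.

\section{Supplementary material}

\subsection*{Proof of Lemma~\ref{lem:main} (Properties of scale-free summaries)}

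\paragraph{Step 1: location and scale.}
By \eqref{eq:spline}, the summary determines $c\triangleq\E X=\sum_{|i|\le2}i\,\E N_{0,i}(X)$. It then determines $\tau\ge0$ through
\[
\tau^p\triangleq\E\|\Gamma(X)-\Gamma(c)\|_2^2
=\E\|\Gamma(X)\|_2^2-2\langle\E\Gamma(X),\Gamma(c)\rangle+\|\Gamma(c)\|_2^2 .
\]
Part~1 follows from \eqref{eq:assouad}. If $\tau=0$, then $X=c$ almost surely and parts 2 and 3 hold with no error.

Otherwise choose $l_0\in\mathbb Z$ so that $s_0\triangleq2^{-l_0}\in[\tau/n,2\tau/n)$. For a node $(l,i)$ we always write $j=l_0-l$ and $s=2^{-l}=2^js_0$. Then
\begin{equation}\label{eq:scale}
\sigma/s\le n2^{-j}.
\end{equation}

\paragraph{Step 2: the coefficients of the law.}
Put $y_{l,i}\triangleq\E N_{l,i}(X)-N_{l,i}(c)$. The numbers $y_{0,i}$ are known from the summary, and they sum to zero. By Proposition~\ref{pr:exp}, every $1$-Lipschitz $g$ satisfies
\begin{equation}\label{eq:expect}
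\E g(X)=g(c)+\sum_{|i|\le2}g(i)y_{0,i}+\sum_\lambda a_\lambda(g)y_\lambda .
\end{equation}
We claim that, at every level,
\begin{align}
\sum_i|y_{l,i}|&\le\min\{2,\ 4(n2^{-j})^p\},\label{eq:level}\\
\sum_{i:\,|i-c/s|\ge R}|y_{l,i}|&\le\min\{1,\ (2n2^{-j}/R)^p\}\qquad(R\ge4).\label{eq:far}
\end{align}
The bound $2$ in \eqref{eq:level} holds because the splines of one level form a partition of unity. For the other bound, \eqref{eq:spline} and Taylor's formula with integral remainder give
\[
\sum_i\big|N(u+\xi-i)-N(u-i)-\xi N'(u-i)\big|\le\min\{4|\xi|,2\xi^2\}\le4|\xi|^p .
\]
Take $u=c/s$ and $\xi=(X-c)/s$, and take expectations. Since $\E\xi=0$, \eqref{eq:scale} yields \eqref{eq:level}.

The splines in \eqref{eq:far} vanish at $c$. They also vanish at $X$ unless $|X-c|>(R-2)s\ge Rs/2$. The sum is thus at most $P(|X-c|>Rs/2)$, and Markov's inequality with \eqref{eq:scale} yields \eqref{eq:far}.

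\paragraph{Step 3: the important nodes.}
Define two sets of nodes, both determined by $c$ and $\tau$:
\begin{align*}
\cC&\triangleq\{(l,i):0\le j<q/2,\ |i-c/s|<R_j\},\\
\cW&\triangleq\{(l,i):|j|<q/2,\ |i-c/s|<n^2/2\}.
\end{align*}
Since $R_j\le4+n\le n^2/2$, we have $\cC\subset\cW$.

\emph{The nodes of $\cC$ have distinct colors.} Let $(l,i)$ and $(l-r,i')$ be distinct nodes of $\cC$, with $r\ge0$. Then $r<q$ and
\[
|i'-2^{-r}i|\le R_{j+r}+2^{-r}R_j\le R_r+2^{-r}R_0\le2R_r,
\]
so they conflict. In particular, $|\cC|\le K$.

\emph{The nodes of $\cW$ have distinct codes.} If two of them have the same code, their levels are congruent modulo $q$ and differ by less than $q$, so they are equal. Their indices are then congruent modulo $q^4=n^2$ and differ by less than $n^2$, so they are equal too. In particular, $|\cW|\le q^5$.

\paragraph{Step 4: the other nodes.}
Fix $\alpha\in\{\frac12,1+\eta\}$ and put $v_\lambda\triangleq2^{\alpha j}y_\lambda$. We claim that
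\begin{equation}\label{eq:tails}
\sum_{\lambda\notin\cC}|v_\lambda|\le C,\qquad
\sum_{\lambda\notin\cW}|v_\lambda|\le C/q .
\end{equation}
Since $p=1+4\eta\le2$, we have $p-\alpha\ge3\eta$ and $p(1-\eta)-\alpha\ge\eta$. By \eqref{eq:level}, the levels with $j\ge q/2$ contribute to either sum at most
\[
4n^p\sum_{j\ge q/2}2^{-3\eta j}\le Cq^4\,2^{-3\eta q/2}\le C/q .
\]

In the first sum, the levels with $j<0$ contribute at most $2\sum_{j<0}2^{j/2}\le C$. For $0\le j<q/2$, apply \eqref{eq:far} with $R=R_j\ge n2^{-\eta j}$. That level contributes at most $2^{\alpha j}\big(2\cdot2^{-(1-\eta)j}\big)^p\le4\cdot2^{-\eta j}$, which is summable in $j$.

In the second sum, the levels with $j\le-q/2$ contribute at most $C2^{-q/4}\le C/q$. For $|j|<q/2$, apply \eqref{eq:far} with $R=n^2/2$. These levels contribute at most
\[
\sum_{j\in\mathbb Z}2^{\alpha j}\min\Big\{1,\Big(\frac4{n2^j}\Big)^p\Big\}\le C(4/n)^\alpha\le C/q .
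\]
Here we split the sum at $2^j=4/n$ into two geometric series and used $\frac12\le\alpha<p$. This proves \eqref{eq:tails}.

\paragraph{Step 5: decoding with the colors.}
The summary determines
\[
A_\gamma\triangleq s_0^{-\alpha}\big(\E\varphi^\alpha_\gamma(X)-\varphi^\alpha_\gamma(c)\big)=\sum_{\kappa:\,\chi(\kappa)=\gamma}v_\kappa .
\]
Let $\hat v_\lambda\triangleq A_{\chi(\lambda)}$ for $\lambda\in\cC$ and $\hat v_\lambda\triangleq0$ otherwise, and let $e\triangleq v-\hat v$. By Step~3, for $\lambda\in\cC$ the number $-e_\lambda$ is the sum of $v_\kappa$ over the nodes $\kappa\notin\cC$ with the color of $\lambda$. Each $\kappa$ occurs in at most one such sum. Hence
\begin{equation}\label{eq:l1}
\sum_\lambda|e_\lambda|\le2\sum_{\kappa\notin\cC}|v_\kappa|\le C .
\end{equation}

\paragraph{Step 6: decoding with the codes.}
The summary and $\hat v$ determine
\[
G_{z,w}\triangleq s_0^{-\alpha}\big(\E\psi^\alpha_{z,w}(X)-\psi^\alpha_{z,w}(c)\big)-\sum_{\kappa\in\cC:\,P_\kappa(z)=w}\hat v_\kappa
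=\sum_{\kappa:\,P_\kappa(z)=w}e_\kappa .
\]
Let $\tilde v_\lambda\triangleq\hat v_\lambda+q^{-1}\sum_{z\in\mathbb F_q}G_{z,P_\lambda(z)}$ for $\lambda\in\cW$, and $\tilde v_\lambda\triangleq0$ otherwise. For $\lambda\in\cW$,
\[
\tilde v_\lambda-v_\lambda=\sum_{\kappa\ne\lambda}\frac{|\{z:P_\kappa(z)=P_\lambda(z)\}|}{q}\,e_\kappa .
\]
If $\kappa\in\cW$, the fraction is at most $4/q$, because the two codes are distinct polynomials of degree at most four. If $\kappa\notin\cW$, it is at most $1$ and $e_\kappa=v_\kappa$. By \eqref{eq:tails} and \eqref{eq:l1},
\begin{equation}\label{eq:linf}
|\tilde v_\lambda-v_\lambda|\le C/q .
\end{equation}
For $\lambda\notin\cW$, \eqref{eq:linf} follows directly from \eqref{eq:tails}.

\paragraph{Step 7: proof of part 2.}
Take $\alpha=1+\eta$ and $\hat y_\lambda\triangleq2^{-\alpha j}\hat v_\lambda$. Define $\int g\,d\hat\mu$ as the right side of \eqref{eq:expect} with $\hat y_\lambda$ in place of $y_\lambda$. This is a linear combination of at most $6+3K$ values of $g$, and it equals $1$ for $g=1$. For $1$-Lipschitz $g$, Proposition~\ref{pr:exp}, \eqref{eq:level} and \eqref{eq:l1} give
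\[
\Big|\int g\,d(\mu-\hat\mu)\Big|\le\sum_\lambda2^js_0|y_\lambda-\hat y_\lambda|
\le s_0\sum_{\lambda:\,j\ge0}2^{-\eta j}|e_\lambda|+2s_0\sum_{j<0}2^j\le Cs_0\le\frac{C\tau}k .
\]
Let $F(t)\triangleq(\mu-\hat\mu)((t,\infty))$. Since $\mu-\hat\mu$ has compact support and mass zero, $\int g\,d(\mu-\hat\mu)=\int g'F\,dt$. The choice $g'=\operatorname{sign}F$ proves part~2.

\paragraph{Step 8: proof of part 3.}
Let $\tilde y_\lambda\triangleq2^{-\alpha j}\tilde v_\lambda$, using the decoding with $\alpha=1+\eta$ when $j\ge0$ and the one with $\alpha=\frac12$ when $j<0$. Define $\tilde T(t)$ as the right side of \eqref{eq:expect} for $g=g_t$, with $\tilde y_\lambda$ in place of $y_\lambda$. It is continuous and piecewise linear, with at most $6+3|\cW|=O(k^{5/2})$ breakpoints. By \eqref{eq:linf} and the last estimate of Proposition~\ref{pr:exp},
\[
|\E g_t(X)-\tilde T(t)|\le\frac{Cs_0}q\Big(\sum_{j\ge0}2^{-\eta j}+\sum_{j<0}2^{j/2}\Big)\le\frac{C\tau}{q^3}\le\frac{C\tau}{k^{3/2}} .
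\]

Finally, the decoder evaluates $\phi$ only at $c$ and needs only the colors in $\cC$. All sums that it computes have polynomially many terms. \qed

\subsection*{Proof of Theorem~\ref{th:opt} (Limits of additive summaries)}

Write $[u]$ for the unit mass at $u$. Suppose that two laws $\mu^+$ and $\mu^-$ satisfy $\int\phi\,d\mu^+=\int\phi\,d\mu^-$, and put
\[
F(t)\triangleq(\mu^+-\mu^-)((t,\infty)),\qquad
\Delta(t)\triangleq\int g_t\,d(\mu^+-\mu^-)=\int_t^\infty F,\qquad
A\triangleq\int_\R F_+ .
\]
Note that $A\ge\Delta(t)$ for every $t$. Such a pair forces an excess on each rule.
\begin{itemize}
\item Let $\delta_H\equiv-t$ with $|t|<1$, so that $\cL_\omega=\overline I_\omega=|\omega|T_f(t)$. The upper rule returns the same value for $X_f\sim\mu^+$ and for $X_f\sim\mu^-$. In the second case its excess is therefore at least $|\omega|\Delta(t)$.
\item Let $X_f\sim\mu^+$ and $-X_H\sim\mu^-$, so that $\underline I_\omega=|\omega|A$. The lower rule receives the same input as when $\delta_f=-\delta_H$, in which case $\cL_\omega=0$. Its excess is therefore at least $|\omega|A$.
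\end{itemize}
It remains to construct suitable pairs.

\paragraph{Part 1.}
Let $h=1/(2k)$, and take points $u_0<\dots<u_{2k+1}$ in $(-1,1)$ with spacing $h$.

For the lower rule, a dimension count gives a nonzero signed measure $\nu$ on $u_0,\dots,u_{k+1}$ with mass zero and $\int\phi\,d\nu=0$. Let $\mu^\pm$ be its normalized positive and negative parts. The distance to the support of $\mu^-$ is a $1$-Lipschitz function that is at least $h$ on the support of $\mu^+$. Hence $\int|F|\ge h$. After exchanging the two laws if necessary, $A\ge h/2=1/(4k)$.

For the upper rule, associate with $z\in\R^{2k}$ the measure
\[
\nu_z\triangleq\sum_{i=1}^{2k}z_i\big([u_{i-1}]-2[u_i]+[u_{i+1}]\big).
\]
It has mass zero and total variation at most $4\|z\|_1$, and $\int g_{u_i}\,d\nu_z=hz_i$. The subspace on which $\int\phi\,d\nu_z=0$ has dimension at least $k$. The orthogonal projection onto it has trace at least $k$, so some diagonal entry, say the $i$-th, is at least $\frac12$. The $i$-th column $z$ of the projection then satisfies $z_i=\|z\|_2^2\ge\frac12$, and so
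\[
\|z\|_1\le\sqrt{2kz_i}\le2\sqrt k\,z_i .
\]
The normalized positive and negative parts of $\nu_z$ give
\[
\Delta(u_i)\ge\frac{hz_i}{2\|z\|_1}\ge\frac1{8k^{3/2}} .
\]

\paragraph{Part 2.}
Let $c$ be the point of the expansion, and let $\Phi=(1,\phi)$. Fix $x_1,\dots,x_r\in(-1,1)$ such that the vectors $\Phi(x_i)$ form a basis of the span of $\Phi((-1,1))$. For small $\epsilon>0$, the laws
\[
\rho^+\triangleq\tfrac14[c-\epsilon]+\tfrac34[c+\epsilon],\qquad
\rho^-\triangleq\tfrac34[c]+\tfrac14[c+2\epsilon]
\]
both have mean $c+\epsilon/2$ and variance $3\epsilon^2/4$. Hence $\int\Phi\,d(\rho^+-\rho^-)=o(\epsilon^2)$. Write this vector as $\sum_ib_i\Phi(x_i)$. Then $\|b\|_1=o(\epsilon^2)$, and the first coordinate gives $\sum_ib_i=0$. It follows that
\[
\mu^\pm\triangleq\frac{\rho^\pm+\sum_i(b_i)_\mp[x_i]}{1+\|b\|_1/2}
\]
are probability laws with the same summary. Both have variance $(\frac34+o(1))\epsilon^2$, and $A\ge\Delta(c)=(\frac14+o(1))\epsilon$. In both configurations above, $0<\sigma_\omega\le(\sqrt3+o(1))\epsilon$. Since $4\sqrt3<7$, a small $\epsilon$ proves the claim.

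\paragraph{Part 3.}
For $1\le i\le21^k+1$, let
\[
x_i\triangleq10^{-i},\qquad\rho_i\triangleq\frac{[x_i]-[0]}{x_i},\qquad w_i\triangleq\int\phi\,d\rho_i .
\]
Give the span of the $w_i$ the norm whose unit ball is the convex hull of the vectors $\pm w_i$. There are indices $r<r'$ with $\|w_r-w_{r'}\|\le\frac1{10}$. Otherwise more than $21^k$ disjoint balls of radius $\frac1{20}$ would fit in a ball of radius $\frac{21}{20}$, which a comparison of volumes rules out in dimension at most $k$. Thus $w_r-w_{r'}=\sum_ib_iw_i$ with $\|b\|_1\le\frac1{10}$. For small $\theta>0$,
\[
\mu^+\triangleq[0]+\theta\Big(\rho_r+\sum_i(b_i)_-\rho_i\Big),\qquad
\mu^-\triangleq[0]+\theta\Big(\rho_{r'}+\sum_i(b_i)_+\rho_i\Big)
\]
are probability laws with the same summary, and neither is a point mass.

At $t=x_{r'}$ we have $\int g_t\,d\mu^+\ge0.9\,\theta$ and $\int g_t\,d\mu^-\le0.1\,\theta$. Hence $A\ge\Delta(t)\ge0.8\,\theta$. Each law is supported in $[0,1)$ and has mean at most $1.1\,\theta$, so its $L^1$ deviation is at most $2.2\,\theta$. In both configurations above, $0<\sigma_\omega\le4.4\,\theta$. Since $0.8/4.4>1/7$, the claim follows. \qed

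\end{document}
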